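# Third-Order Necessary Conditions for an Extremum in Irregular Problems with Finitely Many Constraints

Claude

*Autonomous unpublished manuscript*

We study the problem

$$f(x)\to\min,\qquad F(x)\in Q, \tag{1}$$

where $x$ ranges over a real Banach space $X$, $f:X\to\mathbf R$, $F:X\to\mathbf R^m$, and $Q\subset\mathbf R^m$ is closed and convex. Its Lagrangian is

$$L(x,\lambda)=\lambda_0f(x)+\langle\lambda^1,F(x)\rangle,\qquad \lambda=(\lambda_0,\lambda^1).$$

If Robinson's condition fails at a feasible point $\bar x$, the first-order multiplier rule holds there with $\lambda_0=0$ for every $f$.

There are two established ways of recovering information at such a point. The first is due to Avakov [2] and was extended to convex inclusions in Banach spaces by Avakov, Arutyunov, and Izmailov [1]. It gives necessary conditions along those directions of the second-order feasibility cone $H_2(\bar x)$ in which $F$ is 2-regular. The other directions of that cone are not covered.

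The second is the index theory of Agrachev and Sarychev [3] and Arutyunov [4] (see [5] for set constraints). It requires no regularity. It shows that, for a suitable multiplier, the second derivative of $L$ is nonnegative on a subspace whose codimension is bounded in terms of $m$. This theory does not involve third derivatives.

Open mapping theorems of order three and higher were proved in [6–8]. In corank greater than one, they assume a regular zero of the higher differential or a similar invertibility property. Boarotto, Monti, and Palmurella [7] point out the difficulty of finding an algebraic condition that would do for cubic mappings what the index does for quadratic ones.

The goal of this paper is to obtain a third-order Lagrange principle for problem (1) with no regularity assumption, and to determine its limits. The main result is Theorem 3. At a local solution, the multiplier in the second-order index theorem can be chosen so that the third derivative of $L$ vanishes on an explicit second-order feasibility cone within a subspace of codimension at most $12(m+1)^2$. One subspace serves all critical directions. Since the bound does not depend on $X$, the result is meaningful in finite dimensions as well.

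Three further results describe the limits of this principle.

* Under a curvature condition on $Q$, which holds for polyhedra and for the second-order and semidefinite cones, the principle has a converse. If the conditions hold, a change of the data by $o(\|x-\bar x\|^3)$ makes $\bar x$ a strict local solution on an affine subspace of bounded codimension (Theorem 4).
* For a subspace common to all critical directions, the order $m^2$ cannot be lowered (Proposition 1).
* The fourth-order analogue is false, even for one equality constraint (Proposition 2).

The proof rests on a criterion for regular zeros of systems of quadratic and cubic forms (Theorem 1) and on a covering theorem valid in any corank (Theorem 2). In contrast to [1], the range of $F$ is finite-dimensional throughout.

We write $\sigma(\cdot,S)$ for the support function of a set $S$, and $T_S$ and $N_S$ for the tangent and normal cones of a convex set. A quadratic or cubic mapping and its symmetric multilinear mapping are denoted by the same letter, and $\mu q$ stands for $\langle\mu,q\rangle$.

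The *index* $\operatorname{ind}\varphi$ of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite. The *slice rank* $\operatorname{sr}\varphi$ of a cubic form is the least codimension of a subspace on which it vanishes. Both may be infinite. Restriction to a subspace of codimension $k$ lowers either quantity by at most $k$. The same holds for the rank of a bilinear form when one argument is restricted. We use the standard facts on stratification and dimension of semialgebraic sets [9].

## REGULAR ZEROS OF QUADRATIC AND CUBIC MAPPINGS

In this section, vector spaces are real and carry no topology.

**Theorem 1.** *Let $q:V\to\mathbf R^j$ be quadratic, $c:V\to\mathbf R^l$ be cubic, and $b:V\times V'\to\mathbf R^k$ be bilinear. Let $r\ge\max\{j+l,k\}$ be an integer, and suppose that*

$$\operatorname{ind}\mu q\ge2r,\qquad \operatorname{sr}\nu c\ge2r,\qquad \operatorname{rank}\kappa b\ge2r$$

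*for all nonzero $\mu\in\mathbf R^j$, $\nu\in\mathbf R^l$, and $\kappa\in\mathbf R^k$.*

*Then there is $h\in V$ such that $q(h)=0$, $c(h)=0$, and the linear mappings $(q,c)'(h)$ and $b(h,\cdot)$ are surjective.*

Any of $j,l,k$ may be zero. For quadratic mappings alone, this is the regular zero lemma of index theory [3], up to the factor 2. For cubic mappings alone, the existence of some threshold follows from the refinement of Birch's theorem by Lampert and Snowden [10]. The tangent space argument in Step 2 below is of the kind used for trilinear forms in [11, 12].

**Proof.** Put $s=j+l$. We may assume that $r\ge1$.

*Step 1. Reduction to finite dimensions.* The bounds on the index and the rank are witnessed on finite-dimensional subspaces, and a witness remains valid for nearby $\mu$ or $\kappa$. By compactness of the unit spheres, finitely many witnesses suffice.

Suppose that the bound on the slice rank fails on every finite-dimensional subspace $S\subset V$. Then, for each $S$, there is a unit vector $\nu_S$ such that $\nu_Sc$ vanishes on a subspace $N_S\subset S$ of codimension less than $2r$. Take an ultrafilter on the directed set of all such $S$ that contains its tails. Along it, $\nu_S$ tends to a unit vector $\nu$. For each fixed $S_0$, the subspaces $N_S\cap S_0$ tend to a subspace $N(S_0)$ of codimension less than $2r$ in $S_0$.

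The subspaces $N(S_0)$ increase with $S_0$. Their union is therefore a subspace of codimension less than $2r$ in $V$ on which $\nu c$ vanishes, a contradiction. Thus we may assume that $V=\mathbf R^n$ and $\dim V'<\infty$.

*Step 2. The singular set is small.* Let $\Sigma$ be the set of $x$ at which $(q,c)'(x)$ or $b(x,\cdot)$ is not surjective. Fix $(\mu,\nu)\ne0$ and consider the critical set of $\psi=\mu q+\nu c$. If $\nu=0$, it is a subspace of codimension at least $2r$.

If $\nu\ne0$, let $M$ be a smooth stratum of the critical set, and let $u,v,w$ be local vector fields tangent to $M$. Differentiating $\psi'=0$ along $M$ gives $\psi''[u,\cdot]=\psi''[v,\cdot]=0$ on all of $V$. Differentiating $\psi''[u,v]=0$ along $w$ then gives $\psi'''[u,v,w]=0$. Hence $\nu c$ vanishes on the tangent spaces of $M$, and again $\operatorname{codim}M\ge2r$.

For $\kappa\neq0$, the subspace $\{x\mid\kappa b(x,\cdot)=0\}$ also has codimension at least $2r$. The unit spheres of the parameters $(\mu,\nu)$ and $\kappa$ have dimension at most $r-1$. Consequently,

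$$\operatorname{codim}\Sigma\ge r+1>s.$$

*Step 3. A family avoiding $\Sigma$.* For a symmetric matrix $H$, let $H_+$ be obtained by replacing its negative eigenvalues with zeros. This operation is continuous and semialgebraic. Let $H_\mu$ be the matrix of $\mu q$, and put $N_\mu=(-H_\mu)_+$. For $|\mu|=1$, the rank of $N_\mu$ is at least $2r$, and $\mu q$ is negative definite on its range.

Let $\mathbf B^j$ be the closed unit ball of $\mathbf R^j$ and $\mathbf S^l$ the unit sphere of $\mathbf R^{l+1}$. For fixed unit vectors $\mu$ and $v$, the equation $N_\mu\Gamma v=0$ imposes at least $2r$ independent conditions on a linear mapping $\Gamma:\mathbf R^{l+1}\to V$. Such pairs $(\mu,v)$ form a set of dimension at most $s-1$. Hence we can fix $\Gamma$ for which this equation never holds.

For a second linear mapping $\Gamma'$, put

$$\varphi(\mu,v)=N_\mu\Gamma v+\Gamma'v,\qquad(\mu,v)\in\mathbf B^j\times\mathbf S^l.$$

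If $\Gamma'$ is small, then

$$\langle\mu,q(\varphi(\mu,v))\rangle<0\quad\text{for }|\mu|=1. \tag{2}$$

For fixed $(\mu,v)$, the set of $\Gamma'$ with $\varphi(\mu,v)\in\Sigma$ has codimension greater than $s=\dim(\mathbf B^j\times\mathbf S^l)$. We can therefore choose a small $\Gamma'$ for which $\varphi$ avoids $\Sigma$.

*Step 4. Existence of a zero.* The mapping $q\circ\varphi$ is even in $v$, and $c\circ\varphi$ is odd in $v$. Together they define a section of a vector bundle of rank $s$ over the compact $s$-dimensional manifold $\mathbf B^j\times\mathbf{RP}^l$.

By (2), the linear homotopy from this section to $(-\mu,v_1,\dots,v_l)$ has no zeros on the boundary. The latter section has exactly one zero, and this zero is nondegenerate. By homotopy invariance of the intersection number modulo 2, the original section has a zero. Its image under $\varphi$ is the required point. ∎

In infinite dimensions, we also need to know which functionals cut out a null subspace of a cubic form. The maximal rank argument in the next proof goes back to Flanders [13].

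**Lemma 1.** *Let $c$ be a scalar cubic form on a vector space $R$, with $\operatorname{sr}c=a<\infty$.*

*Then $c$ vanishes on the common kernel of at most $2a$ functionals of the form $c(u,v,\cdot)$, where $u,v\in R$.*

**Proof.** Let $c$ vanish on a subspace $N$ of codimension $a$. The functionals $c(u,v,\cdot)$ with $u,v\in N$ vanish on $N$. Their common kernel $R_1$ is therefore defined by $a_1\le a$ independent ones among them, and $N$ has codimension $a-a_1$ in $R_1$.

For $x\in R_1$, the bilinear form $c(x,\cdot,\cdot)$ on $R_1$ vanishes on $N\times N$, so its rank is at most $2(a-a_1)$. Choose $x_0\in R_1$ that maximizes this rank. Let $R_2\subset R_1$ be the kernel of the corresponding form, and let $S$ be a complement of $R_2$ in $R_1$. Then $R_2$ is defined in $R$ by at most $a_1+2(a-a_1)\le2a$ functionals of the required type.

Suppose that $c(x)\ne0$ for some $x\in R_2$. The determinant of $c(x_0+\tau x,\cdot,\cdot)$ on $S\oplus\mathbf Rx$ is

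$$\tau\,c(x)\det\bigl(c(x_0,\cdot,\cdot)|_S\bigr)+O(\tau^2).$$

It is nonzero for small $\tau\ne0$, which contradicts the choice of $x_0$. ∎

## THE COVERING THEOREM

Let $Z$ be a Euclidean space of dimension $p\ge1$, and let $C\subset Z$ be a closed convex set containing $0$. Let $\Phi:X\to Z$ be continuous near $0$ and have the expansion

$$\Phi(x)=P(x)+o(\|x\|^3),\qquad P(x)=Ax+B[x,x]+G[x,x,x], \tag{3}$$

where $A$, $B$, and $G$ are bounded, and $B$ and $G$ are symmetric. Let $r$ be the codimension of $\operatorname{im}A$ in $Z$. For $d\in X$, define, with $\tau\downarrow0$,

$$K_C=\{z\in Z\mid\operatorname{dist}(\tau z,C)=o(\tau^{3/2})\},\qquad K=\operatorname{im}A+K_C,$$

$$\mathcal T(d)=\{\omega\in Z\mid\operatorname{dist}(\tau Ad+\tau^2\omega,C)=o(\tau^2)\}.$$

These sets are convex because $\operatorname{dist}(\cdot,C)$ is convex. Moreover, $K_C$ is a cone, and $\operatorname{cone}C\subset K_C\subset T_C(0)$.

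**Definition 1.** A vector $\lambda\in Z$ satisfies the *cubic condition* on a subspace $\Pi\subset\ker A$ if

$$\langle\lambda,G[h_k,h_k,h_k]\rangle\to0 \tag{4}$$

for every bounded sequence $\{h_k\}\subset\Pi$ such that $B[h_k,h_k]$ converges to a point of $K$.

In particular, the cubic condition implies that $\lambda G$ vanishes on the cone $\{h\in\Pi\mid B[h,h]\in K\}$.

**Theorem 2.** *Under the above assumptions, there is a closed subspace $\Pi\subset\ker A$, of codimension at most $12p^2$ in $X$, with the following property. For every $d\in X$ with $\mathcal T(d)\ne\varnothing$, at least one of the following assertions holds.*

(A) *There is a unit vector $\lambda\in N_C(0)$ that satisfies the cubic condition on $\Pi$ and the relations*

$$A^*\lambda=0,\qquad\operatorname{ind}(\lambda B|_{\ker A})\le r-1,\qquad\langle\lambda,B[d,d]\rangle\ge\sigma(\lambda,\mathcal T(d)). \tag{5}$$

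(B) *There is a constant $c_0$ such that, for all sufficiently small $y\in Z$, the inclusion $\Phi(x)\in C+y$ has a solution with $\|x\|\le c_0|y|^{1/3}$.*

For $C=\{0\}$ and $d=0$, this is a third-order open mapping theorem in arbitrary corank. Its hypothesis, the failure of (A), is checked for each covector separately.

To treat sequences as single vectors, we use the standard ultralimit construction. Fix a free ultrafilter $\mathcal U$ on the positive integers. Let $\hat X$ be the space of bounded sequences in $X$, and identify $X$ with the constant sequences. Extend $A$, $B$, $G$, and $P$ to $\hat X$ by taking limits along $\mathcal U$. This does not change $\operatorname{im}A$.

Call a functional on $\hat X$ *induced* if it has the form $x\mapsto\lim_{\mathcal U}\langle\varphi_n,x_n\rangle$ with $\{\varphi_n\}$ bounded in $X^*$. For $u,v\in\hat X$, all scalar components of $A$, $B[u,\cdot]$, and $G[u,v,\cdot]$ are induced.

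Let $V$ be the kernel of $A$ in $\hat X$; the notation $\ker A$ is reserved for its kernel in $X$. Choose a complement $E$ of $\ker A$ in $X$, so that $\dim E=p-r$. Let $\pi$ be the orthogonal projector onto $W=(\operatorname{im}A)^\perp$, and put $q=\pi B$ and $c=\pi G$. Note that $K\cap W=\pi K=\pi K_C$.

The first operation in the proof of the next lemma is a version of the facial reduction of Borwein and Wolkowicz [14].

**Lemma 2.** *There exist subspaces $R\subset V$ and $W_1\subset W_2\subset W_3\subset W$, and a closed subspace $\Pi\subset\ker A$ of codimension at most $12p^2$ in $X$, such that*

$$q(R,E)=0,\quad q(R)\subset W_1,\quad q(R,V)\subset W_2,\quad c(R)\subset W_3, \tag{6}$$

*and the following assertions hold:*

(a) $\operatorname{ind}(\mu q|_R)\ge3r$ *for every nonzero $\mu\in W_1$ that is nonpositive on $K\cap W_1$;*

(b) $\operatorname{rank}(\mu q|_{R\times V})\ge3r$ *for every nonzero $\mu\in W_2$;*

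(c) $\operatorname{sr}(\mu c|_R)\ge3r$ *for every nonzero $\mu\in W_3\cap W_2^\perp$;*

(d) *every $\lambda\in W\cap W_3^\perp$ satisfies the cubic condition on $\Pi$.*

**Proof.** We build a finite list of induced functionals with common kernel $\hat\Pi$. At every stage we maintain (6), the inclusions $W_1\subset W_2\subset W_3$, and

$$\{h\in\hat\Pi\mid q(h)\in K\}\subset R. \tag{7}$$

Initially, $W_1=W_2=W_3=W$ and $R=\hat\Pi=\{h\in V\mid q(h,E)=0\}$. This requires at most $(1+r)(p-r)$ functionals.

Suppose that (a) fails for some $\mu$. Take a basis $\{u_i\}$ of a maximal subspace of $R$ on which $\mu q$ is negative definite, and append the functionals $\mu q(u_i,\cdot)$. There are fewer than $3r$ of them. On their common kernel in $R$, the form $\mu q$ is nonnegative, so its zeros there form a subspace. Take this subspace as the new $R$, and replace $W_1$ by $W_1\cap\mu^\perp$. Inclusion (7) is preserved, because $q(h)\in K\cap W_1$ implies $\mu q(h)\le0$.

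Suppose that (b) fails for some $\mu$. Append fewer than $3r$ functionals $\mu q(\cdot,v)$, $v\in V$, whose restrictions to $R$ span all such restrictions. Intersect $R$ with their kernels, and intersect $W_1$ and $W_2$ with $\mu^\perp$.

Suppose that (c) fails for some $\mu$. Append the fewer than $6r$ functionals given by Lemma 1 for $\mu c|_R$. Intersect $R$ with their kernels, and replace $W_3$ by $W_3\cap\mu^\perp$.

The three operations lower $\dim W_1$, $\dim W_2$, and $\dim W_3$, respectively, so each occurs at most $r$ times. When the process stops, (a)–(c) hold, and the number of functionals is at most

$$(1+r)(p-r)+12r^2\le12p^2.$$

Put $\Pi=\hat\Pi\cap X$. This subspace is closed, since induced functionals are bounded on $X$.

To prove (d), let $\{h_k\}\subset\Pi$ be bounded, with $q(h_k)\to\kappa\in K$ and $c(h_k)\to\gamma$. By passing to subsequences, it suffices to show that $\gamma\in W_3$ in this situation. Let $\{\varphi^i_n\}$ be the sequences defining the functionals in the list. Since $h_k\in\Pi$, the set

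$$I_k=\{n\ge k\mid|\langle\varphi_n^i,h_k\rangle|\le1/k\ \text{ for all }i\}$$

belongs to $\mathcal U$. Let $k(n)$ be the largest $k$ with $n\in I_k$, or $1$ if there is none. Along $\mathcal U$, we have $k(n)\to\infty$ and $\langle\varphi^i_n,h_{k(n)}\rangle\to0$.

Thus $h=(h_{k(n)})_n$ belongs to $\hat\Pi$, with $q(h)=\kappa$ and $c(h)=\gamma$. By (7) and (6), $\gamma\in W_3$. ∎

Fix these subspaces and a vector $d$ with $\mathcal T(d)\ne\varnothing$. The space $Z$ is the orthogonal sum of

$$Z_1=\operatorname{im}A,\qquad Z_2=W_2,\qquad Z_3=W_3\cap W_2^\perp,\qquad Z_4=W\cap W_3^\perp.$$

Denote the corresponding projectors by $\pi_i$. The next lemma supplies variations that control $Z_2$ and $Z_3$.

**Lemma 3.** *For $w$ near $0$ in $Z_3$, there exist vectors $h(w)\in R$ and $z(w)\in K_C$ and linear mappings $S(w):Z_2\to V$, all continuous in $w$, such that*

$$q(h(w))=\pi z(w),\qquad q(h(w),d)=0,\qquad\pi_3c(h(w))=w,$$

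$$q(h(w),S(w)v)=v\quad\forall v\in Z_2.$$

*The vectors $h(w)$ and the ranges of $S(w)$ lie in a fixed finite-dimensional space. The vectors $z(w)$ lie in a fixed polytope contained in $K_C$.*

**Proof.** The subspace $R_d=\{h\in R\mid q(h,d)=0\}$ has codimension at most $r$ in $R$. Hence (a)–(c) hold on $R_d$ with $2r$ in place of $3r$.

The unit vectors $\mu\in W_1$ with $\operatorname{ind}(\mu q|_{R_d})<2r$ form a compact set. Each of them is positive at some point of $K\cap W_1$, and finitely many points suffice for all of them. List these points, repeating each $2r$ times, as $\pi z_1,\dots,\pi z_n$ with $z_i\in K_C$.

On $R_d\times\mathbf R^n$, consider the mappings

$$\tilde q(h,s)=q(h)-\sum_is_i^2\pi z_i\in W_1,\qquad\tilde c(h,s)=\pi_3c(h)\in Z_3,$$

and put $b((h,s),v)=q(h,v)\in Z_2$ for $v\in V$. For every nonzero $\mu\in W_1$, we have $\operatorname{ind}\mu\tilde q\ge2r$. Also, $\dim W_1+\dim Z_3\le r$ and $\dim Z_2\le r$. Theorem 1 therefore gives a regular zero $(h_0,s_0)$ of $(\tilde q,\tilde c)$ with $q(h_0,V)=Z_2$.

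By the implicit function theorem on a finite-dimensional subspace, the system $\tilde q=0$, $\tilde c=w$ has a continuous solution $(h(w),s(w))$ through $(h_0,s_0)$. Put $z(w)=\sum_is_i(w)^2z_i$. Finally, choose a subspace of $V$ that $q(h_0,\cdot)$ maps isomorphically onto $Z_2$, and let $S(w)$ be the inverse of $q(h(w),\cdot)$ on it. ∎

The space $Z_4$ is controlled by second-order variations. Let $\mathbf S$ be the unit sphere of $Z_4$, and put

$$U=\{\xi\in V\mid q(h(0),\xi)=0\}.$$

**Lemma 4.** *Suppose that every $\lambda\in\mathbf S$ violates at least one of the two inequalities in* (5).

*Then there exist a continuous mapping $\xi$ of $\mathbf S$ into a finite-dimensional subspace of $U$ and a continuous mapping $\omega$ of $\mathbf S$ into a polytope contained in $\mathcal T(d)$ such that*

$$\langle\lambda,B[d+\xi(\lambda),d+\xi(\lambda)]-\omega(\lambda)\rangle<0\quad\forall\lambda\in\mathbf S. \tag{8}$$

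**Proof.** Put $s=\dim Z_4$; we may assume that $s\ge1$. Let $O$ be the open set of $\lambda\in\mathbf S$ with $\operatorname{ind}(\lambda B|_U)\ge s$. The codimension of $U$ in $V$ is $\dim Z_2\le r-s$. Hence every $\lambda\in\mathbf S\setminus O$ satisfies the index inequality in (5). It must then violate the other inequality, so $\langle\lambda,B[d,d]-\omega\rangle<0$ for some $\omega\in\mathcal T(d)$.

A finite partition of unity now gives a continuous mapping $\omega(\cdot)$ into a polytope in $\mathcal T(d)$ such that

$$\beta(\lambda)=\langle\lambda,B[d,d]-\omega(\lambda)\rangle<-\varepsilon\quad\text{on }\mathbf S\setminus O$$

for some $\varepsilon>0$. The compact set $\mathbf S_0=\{\lambda\in\mathbf S\mid\beta(\lambda)\ge-\varepsilon\}$ lies in $O$. If it is empty, take $\xi=0$.

Otherwise, by compactness, there exist a finite-dimensional subspace $U_1\subset U$, a scalar product on $U_1$, and $\gamma>0$ with the following property. For $\lambda\in\mathbf S_0$, the operator $H_\lambda$ of the form $\lambda B|_{U_1}$ has at least $s$ eigenvalues below $-\gamma$. Put $N_\lambda=(-H_\lambda-\gamma I)_+$, and let $b_\lambda\in U_1$ represent the functional $\langle\lambda,B[d,\cdot]\rangle$.

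If $\operatorname{rank}N_\lambda\ge s$, the equation $N_\lambda(g-b_\lambda)=0$ imposes at least $s$ conditions on $g\in U_1$. Since $\dim\mathbf S=s-1$, a semialgebraic dimension count gives $g$ with $2|g|^2/\gamma<\varepsilon$ such that $N_\lambda(g-b_\lambda)\ne0$ on $\mathbf S_0$. Let $u(\lambda)$ be the normalization of this vector. Then

$$\langle H_\lambda u,u\rangle\le-\gamma,\qquad\langle b_\lambda,u\rangle=\langle g,u\rangle-\langle g-b_\lambda,u\rangle\le|g|.$$

On $\mathbf S_0$, put $a=(2(\beta+\varepsilon)/\gamma)^{1/2}$ and $\xi=au$. Elsewhere, put $\xi=0$. This mapping is continuous, and (8) holds outside $\mathbf S_0$. On $\mathbf S_0$, the left-hand side of (8) is at most

$$\beta+2a|g|-\gamma a^2\le\beta-\frac{\gamma a^2}{2}+\frac{2|g|^2}{\gamma}=-\varepsilon+\frac{2|g|^2}{\gamma}<0.\qquad∎$$

The last lemma shows that the two kinds of variations are compatible with $C$.

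**Lemma 5.** *As $t\downarrow0$,*

$$\operatorname{dist}(\theta t^{3/2}Ad+t^2z+\theta^2t^3\omega,\,C)=o(t^3) \tag{9}$$

*uniformly for $\theta\in[0,1]$, for $z$ in a polytope contained in $K_C$, and for $\omega$ in a polytope contained in $\mathcal T(d)$. Moreover, $\mathcal T(d)+\operatorname{cone}C\subset\mathcal T(d)$.*

**Proof.** By convexity of the distance, the estimates defining $K_C$ and $\mathcal T(d)$ are uniform on polytopes. Fix $\alpha\in(0,1)$, and put $\tau=\theta t^{3/2}/(1-\alpha)$. The point

$$(1-\alpha)(\tau Ad+\tau^2\omega)+\alpha\,(t^2z/\alpha)$$

is at distance $o(t^3)$ from $C$, uniformly. It differs from the point in (9) by at most $t^3|\omega|\alpha/(1-\alpha)$. Since $\alpha$ is arbitrary, (9) follows.

For the last assertion, repeat the argument with $\theta=1$ and with $t^3z$ in place of $t^2z$, where $z\in\operatorname{cone}C$. ∎

**Proof of Theorem 2.** Take $\Pi$ from Lemma 2, and suppose that (A) fails. Every $\lambda\in\mathbf S$ satisfies $A^*\lambda=0$ and the cubic condition on $\Pi$. By the last assertion of Lemma 5, the last inequality in (5) implies $\lambda\in N_C(0)$. Hence the hypothesis of Lemma 4 holds.

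Let $y=(y_1,y_2,y_3,y_4)$ range over the product $\Delta$ of the closed unit balls of $Z_1,\dots,Z_4$. Write $y_4=\theta\lambda$, where $\theta=|y_4|$ and $\lambda\in\mathbf S$. Terms containing the factor $\theta$ are taken to be zero if $y_4=0$. Fix $M>0$ such that

$$|B[d+\xi(\lambda),d+\xi(\lambda)]-\omega(\lambda)|<M\quad\forall\lambda\in\mathbf S.$$

For a large number $N$, put

$$w=-My_3/N^3,\qquad h=Nh(w),\qquad z=N^2z(w),$$

$$\zeta=\theta\bigl(d+\xi(\lambda)-S(w)\,q(h(w),\xi(\lambda))\bigr).$$

By Lemma 3,

$$q(h)=\pi z,\qquad q(h,\zeta)=0,\qquad A\zeta=\theta Ad,\qquad\pi_3c(h)=-My_3. \tag{10}$$

Since $\xi(\lambda)\in U$, we have $\zeta\to\theta(d+\xi(\lambda))$ uniformly as $N\to\infty$. Fix $N$ so large that $\rho=B[\zeta,\zeta]-\theta^2\omega(\lambda)$ satisfies

$$|\rho|<M\ \text{ on }\Delta,\qquad\langle y_4,\rho\rangle<0\ \text{ for }|y_4|=1. \tag{11}$$

By (10), there are unique $e_1,e_2\in E$ with

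$$Ae_1=z-B[h,h],\qquad Ae_2=-2B[h,\zeta].$$

For $\eta\in V$ and $e_3\in E$ to be chosen, set

$$x_t(y)=th+t^{3/2}\zeta+t^2(e_1+\eta)+t^{5/2}e_2+t^3e_3.$$

Substitution into $P$ gives

$$P(x_t(y))=z_t(y)+t^3\Theta(y)+O(t^{7/2}), \tag{12}$$

where

$$z_t(y)=\theta t^{3/2}Ad+t^2z+\theta^2t^3\omega(\lambda),$$

$$\Theta(y)=Ae_3+\rho+2B[h,e_1+\eta]+G[h,h,h].$$

By (6), we have $\pi\Theta=\pi\rho+2q(h,\eta)+c(h)$, with $q(h,\eta)\in Z_2$ and $c(h)\in Z_2\oplus Z_3$. Take

$$\eta=-\frac1{2N}S(w)\bigl(y_2+\pi_2\rho+\pi_2c(h)\bigr),$$

and then choose $e_3$ so that $\pi_1\Theta=-y_1$. All these vectors are continuous in $y$ and lie in one finite-dimensional subspace of $\hat X$. In particular, (12) is uniform on $\Delta$. The four components of $\Theta$ are

$$-y_1,\qquad-y_2,\qquad\pi_3\rho-My_3,\qquad\pi_4\rho.$$

By (11) and compactness, there is $\delta>0$ such that $\langle y_i,\Theta(y)\rangle<-2\delta$ whenever $|y_i|=1$.

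It follows that every continuous $\tilde\Theta:\Delta\to Z$ with $|\tilde\Theta-\Theta|\le2\delta$ has a zero. Indeed, by Brouwer's theorem, some $y\in\Delta$ is the metric projection of $y+\tilde\Theta(y)$ onto $\Delta$. Then $\tilde\Theta(y)\in N_\Delta(y)$, and the boundary inequalities force $\tilde\Theta(y)=0$.

It remains to return to $X$. Let $J_n:\hat X\to X$ select the $n$th term of a sequence. On a finite-dimensional subspace of $\hat X$, the coefficients of the polynomials $P\circ J_n$ converge along $\mathcal U$ to those of $P$. Hence, for every $t$, there is $n=n(t)$ such that

$$|P(J_nx_t(y))-P(x_t(y))|\le t^4\quad\forall y\in\Delta.$$

Moreover, $\|J_nx_t(y)\|=O(t)$ uniformly in $n$ and $y$.

Let $\bar z_t(y)$ be the metric projection of $z_t(y)$ onto $C$. By (3), (9), and (12), the continuous mappings

$$y\mapsto t^{-3}\bigl(\Phi(J_{n(t)}x_t(y))-\bar z_t(y)\bigr)$$

converge to $\Theta$ uniformly on $\Delta$. For all small $t$, their images therefore contain the ball of radius $\delta$ about $0$. Thus, for $|v|\le\delta$, the inclusion $\Phi(x)\in C+t^3v$ has a solution with $\|x\|=O(t)$. This is (B). ∎

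## THIRD-ORDER NECESSARY CONDITIONS

Let $\bar x$ be feasible in problem (1), and put

$$\Phi(x)=\bigl(f(\bar x+x)-f(\bar x),\,F(\bar x+x)-F(\bar x)\bigr),\qquad C=\mathbf R_-\times(Q-F(\bar x)).$$

From now on, $\Phi$ is assumed to be continuous near $0$ and to have expansion (3). This holds if $f$ and $F$ are three times Fréchet differentiable at $\bar x$. In that case, the forms

$$L''(\lambda)=2\lambda B,\qquad L'''(\lambda)=6\lambda G$$

are the second and third derivatives of $L(\cdot,\lambda)$ at $\bar x$. The number $r\le m+1$ is the corank of $A=(f'(\bar x),F'(\bar x))$.

Define the set of normalized Lagrange multipliers by

$$\Lambda=\Bigl\{\lambda\ \Big|\ |\lambda|=1,\ \lambda_0\ge0,\ \lambda^1\in N_Q(F(\bar x)),\ \frac{\partial L}{\partial x}(\bar x,\lambda)=0\Bigr\}.$$

We also use the inner second-order tangent set [15]

$$T^2(d)=\bigl\{w\in\mathbf R^m\mid\operatorname{dist}\bigl(F(\bar x)+\tau F'(\bar x)d+\tfrac12\tau^2w,\,Q\bigr)=o(\tau^2)\bigr\}.$$

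Call $d$ *critical* if $\langle f'(\bar x),d\rangle\le0$ and $T^2(d)\ne\varnothing$. The direction $d=0$ is always critical. For polyhedral $Q$, this is the usual notion.

**Theorem 3.** *Let $\bar x$ be a local solution to problem* (1), *and let $\Phi$ be continuous near $0$ and have expansion* (3).

*Then there is a closed subspace $\Pi\subset\ker A$, of codimension at most $12(m+1)^2$ in $X$, such that, for every critical direction $d$, some $\lambda\in\Lambda$ has all of the following properties:*

(i) *the index of $L''(\lambda)$ on $\ker A$ is at most $r-1$;*

(ii) $L''(\lambda)[d,d]-\sigma(\lambda^1,T^2(d))\ge0$;

(iii) *$\lambda$ satisfies the cubic condition on $\Pi$; in particular,*

$$L'''(\lambda)[h,h,h]=0\quad\text{for all }h\in\Pi\text{ with }B[h,h]\in\operatorname{im}A+K_C.$$

**Proof.** Apply Theorem 2 with $p=m+1$. For a critical direction $d$, the set $\mathcal T(d)$ contains $\{0\}\times\frac12T^2(d)$. Assertion (B), applied to $y=(-\varepsilon,0)$ with small $\varepsilon>0$, would give feasible points arbitrarily close to $\bar x$ with smaller values of $f$. Hence (A) holds, and it implies (i)–(iii). ∎

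Properties (i) and (ii) are second-order conditions of the type known from [4, 5]. The new assertion is that the same multiplier satisfies (iii). The directions $h$ in (iii) belong to the cone $H_2(\bar x)$ of [1], but $F$ need not be 2-regular in any of them.

In infinite dimensions, the sequences in Definition 1 give information even if this cone is trivial.

**Example.** Let $X=\ell_2$, $m=1$, $Q=\{0\}$, $\bar x=0$, and

$$F(x)=\sum_k\frac{x_k^2}{k}+\sum_kx_k^3.$$

Here $H_2(0)=\{0\}$, and the conditions of [1] are void. Properties (i) and (ii) hold with $\lambda=(0,1)$ for every smooth $f$. Nevertheless, Theorem 3 shows that $0$ can be a local solution only if $f'(0)=0$.

Indeed, if $f'(0)\neq0$, then $\Lambda=\{(0,\pm1)\}$ and $K=\mathbf R\times\{0\}$. Let $h_k$ be the orthogonal projection of the $k$th basis vector $e_k$ onto $\Pi$. Since $\Pi$ has finite codimension, $\|h_k-e_k\|\to0$. A subsequence of $B[h_k,h_k]$ thus converges to a point of $K$, while $\langle\lambda,G[h_k,h_k,h_k]\rangle\to\pm1$. This contradicts (iii).

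## EXACTNESS OF THE CONDITIONS

The converse requires the curvature condition

$$\operatorname{dist}(F(\bar x)+\tau v,Q)=o(\tau^{3/2})\quad\forall v\in T_Q(F(\bar x)). \tag{13}$$

It says that $K_C=T_C(0)$. It holds whenever $Q$ has a nonempty inner second-order tangent set in every tangent direction. In particular, it holds for polyhedra, second-order cones, cones of positive semidefinite matrices, and their products (see [15]).

**Theorem 4.** *Let* (13) *hold, let $\lambda\in N_C(0)$ be a unit vector, and let $\Pi\subset\ker A$ be a closed subspace. Assume that*

(a) *$\lambda B$ is nonnegative on $\Pi$;*

(b) *relation* (4) *holds for every bounded sequence $\{h_k\}\subset\Pi$ such that $B[h_k,h_k]$ converges to a point of $K_C$.*

*Then there exist continuous mappings $\tilde f$ and $\tilde F$, differing from $f$ and $F$ by $o(\|x-\bar x\|^3)$, such that $\bar x$ is a strict local solution to the problem*

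$$\tilde f(x)\to\min,\qquad\tilde F(x)\in Q,\qquad x\in\bar x+\Pi.$$

*If $X$ is a Hilbert space, $\tilde f$ and $\tilde F$ can be chosen of class $C^3$.*

**Proof.** For $t>0$, put

$$a(t)=\sup\bigl\{|\langle\lambda,G[h,h,h]\rangle|\ \big|\ h\in\Pi,\ \|h\|\le1,\ \operatorname{dist}(B[h,h],K_C)\le(\|G\|+1)t\bigr\}.$$

This function is bounded and nondecreasing. Since $K_C$ is closed, (b) implies that $a(t)\to0$ as $t\downarrow0$.

Choose a smooth probability density $\chi$ supported in $[1,2]$, and set

$$\varepsilon(t)=t+\int a(ts)\chi(s)\,ds.$$

Then $\varepsilon$ is smooth for $t>0$ and $\varepsilon(t)>a(t)$. The substitution $u=ts$ shows that $t^k\varepsilon^{(k)}(t)\to0$ as $t\downarrow0$ for every $k\ge0$.

Define $\tilde f$ and $\tilde F$ by replacing $\Phi$ with

$$\tilde\Phi(x)=P(x)+\|x\|^3\varepsilon(\|x\|)\lambda,\qquad\tilde\Phi(0)=0.$$

This mapping is continuous and has expansion (3). In a Hilbert space, the estimates for $\varepsilon^{(k)}$ show that it is of class $C^3$.

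Suppose that $\tilde\Phi(th)\in C$, where $h\in\Pi$, $\|h\|=1$, $t>0$, and $\varepsilon(t)\le1$. Dividing by $t^2$ and using $C\subset K_C$, we obtain $\operatorname{dist}(B[h,h],K_C)\le(\|G\|+1)t$. By (a) and the inclusion $\lambda\in N_C(0)$,

$$0\ge\langle\lambda,\tilde\Phi(th)\rangle\ge t^3(\varepsilon(t)-a(t))>0.$$

This contradiction shows that $\tilde\Phi(x)\notin C$ for all small nonzero $x\in\Pi$, as required. ∎

Suppose that (13) holds and that the conclusion of Theorem 3 holds for $d=0$. By (i), at most $m$ further linear conditions make $\lambda B$ nonnegative on $\Pi$. Theorem 4 then shows that the given third-order expansion is that of a strict local minimum on an affine subspace of codimension at most $12(m+1)^2+m$.

In infinite dimensions, the two theorems combine into a characterization.

**Corollary.** *Under condition* (13), *the following assertions are equivalent.*

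1. *There exist continuous data differing from $f$ and $F$ by $o(\|x-\bar x\|^3)$ for which $\bar x$ is a local solution on some closed affine subspace of finite codimension.*
2. *There exist a unit vector $\lambda\in N_C(0)$ and a closed subspace $\Pi\subset\ker A$ of finite codimension satisfying* (a) *and* (b) *of Theorem* 4.

**Proof.** Theorem 4 shows that the second assertion implies the first. For the converse, apply Theorem 3 with $d=0$ to the restricted problem. Since $K_C\subset K$, property (iii) gives (b). By (i), finitely many further continuous linear conditions give (a). ∎

Next we show that the order of the codimension in Theorem 3 is correct. The argument uses the fact that one subspace serves all critical directions. No lower bound is claimed for subspaces that may depend on the direction.

**Proposition 1.** *For every even $m\ge6$, there is a problem* (1) *with finite-dimensional $X$, polynomial data, and polyhedral $Q$, having a solution at which every subspace $\Pi$ with the property in Theorem* 3 *has codimension at least $m^2/4$.*

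**Proof.** Let $m=2k$, and choose $\gamma$ with $\cos^2(\pi/k)<\gamma<\cos(\pi/k)$. For $u=(\varrho\cos\phi,\varrho\sin\phi)\in\mathbf R^2$, define the quadratic forms

$$g_i(u)=\varrho^2\bigl(\cos(2\phi-2\pi i/k)-\gamma\bigr),\qquad i=1,\dots,k.$$

Then $\max_ig_i(u)>0$ for $u\ne0$.

Take the variables $u\in\mathbf R^2$, $v\in\mathbf R^k$, $y_1,\dots,y_k\in\mathbf R^{k^2}$, and $z\in\mathbf R^{k\times k}$. Minimize $u_1$ subject to

$$v_j-|y_j|^2=0\quad(j=1,\dots,k),$$

$$g_i(u)+\sum_jz_{ij}(v_j-|y_j|^2)\le0\quad(i=1,\dots,k).$$

Feasibility implies $u=0$, so the origin is a solution. At the origin, the multipliers of the objective and of the equalities must vanish. Thus an element of $\Lambda$ is a unit vector $\alpha\ge0$ of multipliers of the inequalities.

Let $d_i$ be a unit vector in the $u$-plane with $\phi\equiv\pi i/k\pmod\pi$ and $u_1\le0$. It is critical, and the $\sigma$-term vanishes. For $l\ne i$,

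$$g_i(d_i)=1-\gamma,\qquad g_l(d_i)\le\cos(2\pi/k)-\gamma<-(1-\gamma).$$

Hence (ii) for $d_i$ forces $\alpha_i>\sum_{l\ne i}\alpha_l$. The multipliers corresponding to $d_1,\dots,d_k$ therefore form a strictly diagonally dominant matrix, so they are linearly independent.

Every vector $h$ with $u=0$ and $v=0$ satisfies $B[h,h]\in\operatorname{im}A$. Applying (iii) to the $k$ multipliers, we find that all the forms $\sum_jz_{ij}|y_j|^2$ vanish at such vectors of $\Pi$.

If $\operatorname{codim}\Pi<k^2$, then $\Pi$ contains a nonzero vector in the $z$-space, say with $z_{ij}\ne0$. It also contains a nonzero vector in the $y_j$-space. The $i$th form does not vanish at their sum, a contradiction. ∎

Finally, suppose that all derivatives of orders one to three vanish at a local solution. Every direction then passes the tests of lower order. A fourth-order analogue of Theorem 3 would thus give a multiplier for which the fourth derivative of $L$ is nonnegative on a subspace of finite codimension. Such a multiplier need not exist.

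**Proposition 2.** *There is a problem* (1) *in a Hilbert space, with one equality constraint and with $f$ and $F$ continuous homogeneous polynomials of degree four, such that $0$ is its unique solution, but $L(\cdot,\lambda)$ takes negative values on every subspace of finite codimension for every $\lambda\in\Lambda$.*

**Proof.** For $x=(x^1,x^2)\in\ell_2\times\ell_2$, put $u=\|x^1\|^2$ and $v=\|x^2\|^2$. Let

$$f=3uv-u^2-v^2,\qquad F=u^2-v^2,\qquad Q=\{0\}.$$

On the feasible set, $u=v$ and $f=u^2$, so $0$ is the unique solution.

Every subspace of finite codimension contains unit vectors of the forms $(x^1,0)$ and $(0,x^2)$. The values of $L(\cdot,\lambda)$ at these vectors are $-\lambda_0+\lambda^1$ and $-\lambda_0-\lambda^1$. Since $\lambda_0\ge0$ and $\lambda\ne0$, at least one of them is negative. ∎

## REFERENCES

1. E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, "Necessary conditions for an extremum in 2-regular problems," Dokl. Math. **73**, 340–343 (2006).
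2. E. R. Avakov, Zh. Vychisl. Mat. Mat. Fiz. **25**, 680–693 (1985).
3. A. A. Agrachev and A. V. Sarychev, "Abnormal sub-Riemannian geodesics: Morse index and rigidity," Ann. Inst. H. Poincaré Anal. Non Linéaire **13**, 635–690 (1996).
4. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems* (Kluwer, Dordrecht, 2000).
5. A. V. Arutyunov and F. L. Pereira, "Second-order necessary optimality conditions for problems without a priori normality assumptions," Math. Oper. Res. **31**, 1–12 (2006).
6. H. J. Sussmann, "High-order open mapping theorems," in *Directions in Mathematical Systems Theory and Optimization* (Springer, Berlin, 2003).
7. F. Boarotto, R. Monti, and F. Palmurella, "Third order open mapping theorems and applications to the end-point map," arXiv:1907.11016.
8. F. Boarotto, R. Monti, and A. Socionovo, "Higher order Goh conditions for singular extremals of corank 1," arXiv:2202.00300.
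9. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).
10. A. Lampert and A. Snowden, "Two improvements in Birch's theorem on forms," arXiv:2406.18498.
11. K. Adiprasito, D. Kazhdan, and T. Ziegler, "On the Schmidt and analytic ranks for trilinear forms," preprint (2021).
12. A. Cohen and G. Moshkovitz, "Structure vs. randomness for bilinear maps," Discrete Analysis (2022).
13. H. Flanders, "On spaces of linear transformations with bounded rank," J. London Math. Soc. **37**, 10–16 (1962).
14. J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," J. Austral. Math. Soc. Ser. A **30**, 369–380 (1981).
15. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer, New York, 2000).
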